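# Optimal Decisions from Rankings and Scores: Matching the Oracle in the Mallows-Binomial Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mallows-Binomial model combines the rankings and scores that $I$ judges give to $J$ objects. Its published theory fixes $J$ and lets $I$ grow, so that the true order is eventually recovered. We determine how to decide optimally when the order cannot be recovered. Let $\theta$ be the consensus parameter and $L=1/(\theta\sqrt I)$ the number of places by which the rankings leave a rank uncertain. We give a polynomial-time algorithm that reports each object's probability of being among the best $k$, without knowing $\theta$ or the qualities. For large $L$, these probabilities are within $\varepsilon L$ in total of the exact posterior of an oracle that knows $\theta$ and the sorted qualities. Under a condition on $\theta$ and the list length, this holds for two or more judges, uniformly over all quality vectors, score scales and cutoffs. The resulting funding decisions and rankings are optimal at each instance up to an arbitrarily small multiple of the natural error scale, and rank intervals attain their nominal average coverage in the limit. The maximum likelihood ranking is provably not optimal. The proof rests on an explicit conversion of list positions into logistic scores, which we show to be asymptotically lossless.

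## 1 Introduction

Review panels collect opinions in order to act on them. An agency must decide which $k$ proposals to fund, and it would like to know how sure it can be of each choice. Pearce and Erosheva (2022a) introduced the Mallows-Binomial model so that rankings and scores could inform such decisions together, without converting one into the other. They fit the model by maximum likelihood, which involves an NP-hard search over orders, and they assess uncertainty with the bootstrap.

Is this the best use of the data, and if not, what is? Consistency results cannot tell us, because with finitely many distinct qualities and unlimited judges all reasonable methods find the true order. The question matters when judges are few relative to the objects. For example, if each judge has a fixed rank correlation with the truth, then $\theta$ is of order $1/J$ and the rankings locate an object only to within about $J/\sqrt I$ places.

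We answer the question against a demanding benchmark. Consider an oracle that knows $\theta$ and the list of true qualities, and lacks only their assignment to the objects. No rule that treats the objects symmetrically can beat this oracle at any parameter value. Its posterior is a sum over $J!$ orders. We prove three things.

1. After an explicit conversion of positions into scores, the oracle's posterior for an object is asymptotically a function of that object's own data (Theorem 3).
2. This function can be learned from the same panel in polynomial time, with no smoothness, separation or distributional assumption on the qualities (Theorem 7, our main result).
3. The maximum likelihood ranking can miss the oracle's risk by a constant factor (Proposition 9).

Section 2 reviews earlier work. Section 3 develops the conversion and Section 4 the algorithm. Section 5 draws the consequences for panel review, Section 6 gives two negative results, and Section 7 discusses limitations. The three longer proofs are in the appendices.

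## 2 Related Work

Pearce and Erosheva (2022a,b) study consistency of the maximum likelihood estimator (MLE) and validity of the bootstrap for fixed $J$, distinct qualities and $I\to\infty$. In that limit the estimated order is exact, and the estimated qualities have the variance they would have without rankings. Other work bounds the squared error of isotonic regression along an exact or noisy order (Xu et al., 2020; Yan et al., 2023; Xie et al., 2026), or combines ratings with pairwise comparisons (Fageot et al., 2026). These papers do not identify the smallest attainable risk of a decision about ranks.

For rankings alone, Braverman and Mossel (2009) compute the Mallows MLE in polynomial time, with high probability, at fixed $\theta$. Young (1988) observed that the most likely ranking need not begin with the most likely winner. He and Procaccia et al. (2012) connect optimal selection to simple scoring rules when noise dominates.

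Our conversion has probabilistic antecedents. Starr (2009) found the limiting density of a Mallows permutation when $\theta J$ converges, which is the Frank copula. Mukherjee (2016) and Bufetov and Chen (2024b) prove local limit results in that regime. Bufetov and Chen (2024a) obtain logistic limits on the infinite line, and Bhatnagar and Peled (2015) bound displacements. Proposition 1 is a finite version of these results with uniform relative error, which we need in order to let $I$ grow.

The benchmark comes from compound decision theory (Hannan and Robbins, 1955; Weinstein, 2021). Greenshtein and Ritov (2009), Han and Niles-Weed (2024), and Liang and Han (2025) compare it with rules that use one observation at a time. Gu and Koenker (2023) develop empirical Bayes ranking and selection. That literature takes the observations to be independent given the parameters. Positions in a ranking are dependent, and our error must be small relative to $L$, which can be far smaller than $J$.

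## 3 A Lossless Conversion of Rankings

### 3.1 The Model and the Oracle

Object $j$ has quality $p_j\in[0,1]$, where lower is better, and true rank $r_j$. The ranks form a permutation consistent with $p$, and tied qualities are allowed. We call $p_{(1)}\le\dots\le p_{(J)}$ the *profile*.

Each judge gives each object an independent Binomial$(M,p_j)$ score. The total $X_j\sim\text{Binomial}(N,p_j)$, with $N=IM$, is sufficient. Independently, each judge reports the first $R$ places of a Mallows ranking. Let $Y_{ij}$ be the position of object $j$ on list $i$, or $R+1$ if it is unlisted. A list has probability proportional to $e^{-\theta d_K}$, where $d_K$ counts the pairs with $r_j<r_{j'}$ and $Y_{ij}>Y_{ij'}$ (Fligner and Verducci, 1986). The *record* of object $j$ is $D_j=(X_j,\mathbf Y_j)$, where $\mathbf Y_j=(Y_{1j},\dots,Y_{Ij})$.

The oracle knows $\theta$ and the profile, puts the uniform prior on the ranks, and computes
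$$Q_j(k)=P(r_j\le k\mid D_1,\dots,D_J).$$
A rule is *equivariant* if relabeling the objects relabels its output. The risk of such a rule is the same for every labeling, so it equals its Bayes risk under the uniform prior. Hence, at each fixed $(p,\theta)$, the oracle has the least risk among equivariant rules, including rules tailored to that $\theta$ and profile. All ties in our rules are broken at random.

Fix $c\in(0,1)$. We assume
$$I\ge2,\qquad \theta R\ge c,\qquad \theta(J-R)\le 1/c. \tag{A}$$
This covers complete rankings whenever $\theta\ge c/J$. It also covers lists of a fixed fraction of the objects when $\theta$ is of order $1/J$.

Throughout, $L=1/(\theta\sqrt I)$, and $C$ denotes constants that depend only on $c$. Limits are taken along an arbitrary sequence of instances $(I,J,M,R,\theta,p,k)$ satisfying (A) with $L\to\infty$. All limit statements are therefore uniform. Note that $\theta\to0$ and $1/J\le\theta/c$. In proofs we usually label the objects by their true ranks.

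Let $G(z)=1/(1+e^{-z})$ and $n=J+1$. The conversion is
$$\Lambda(u)=\log\frac{e^{\theta u}-1}{1-e^{-\theta(n-u)}},\qquad 0\le u\le n .$$
Put $z_y=\Lambda(yn/J)$ for $0\le y\le R$, and $z_{R+1}=\infty$. For real $t$ define
$$g_t(y)=G(z_y-\theta t)-G(z_{y-1}-\theta t),\qquad w_t(\mathbf y)=\prod_{i=1}^I g_t(y_i).$$
Thus position $y$ is read as a score in $(z_{y-1},z_y]$, distributed as $\theta$ times the true rank plus standard logistic noise. This is a proportional odds model (McCullagh, 1980).

Let $b_r$ be the Binomial$(N,p_{(r)})$ mass function. Write $P_r^*$ for the law $b_r(x)w_r(\mathbf y)$ on records $d=(x,\mathbf y)$, and set
$$m(d)=\sum_r P_r^*(d),\qquad \nu(r\mid d)=\frac{P^*_r(d)}{m(d)},\qquad \nu_j(k)=\sum_{r\le k}\nu(r\mid D_j).$$

### 3.2 Statistical Properties

#### 3.2.1 The Position of One Object

**Proposition 1.** *Let $R=J$ and $\theta+1/J\le1/2$. The probability $K(r,y)$ that a judge puts the object of rank $r$ in position $y$ satisfies, with absolute constants and for all $r,y$,*
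$$K(r,y)=g_r(y)\,e^{O(\theta+1/J)},\qquad K(r,y)=O\big((\theta+1/J)e^{-\theta|r-y|}\big).$$

**Proof.** Let $q=e^{-\theta}$, and let $S_y$ be the set of true ranks in the first $y$ positions. There are $\sum_{s\in S_y}s-y(y+1)/2$ discordant pairs between $S_y$ and its complement. Hence
$$P(S_y=S)=e_y^{-1}\prod_{s\in S}q^s,\tag{1}$$
where $e_y$ is the $y$th elementary symmetric polynomial in $q,\dots,q^J$. The $q$-binomial theorem gives $e_{y-1}/e_y=e^{\Lambda(y)}$.

Fix $r$, and write $F_y=P(r\in S_y)$ and $K_y=K(r,y)=F_y-F_{y-1}$. Removing $r$ from $S$ in (1) gives a standard recursion for inclusion probabilities (see Chen et al., 1994):
$$F_y=e^{\Lambda(y)-\theta r}(1-F_{y-1}).$$
With $\Phi_u=G(\Lambda(u)-\theta r)$, it says that $F_y=\Phi_y+\Phi_yK_y$ and $F_{y-1}=\Phi_y-(1-\Phi_y)K_y$. Therefore
$$\Delta_y:=\Phi_{y+1}-\Phi_y=\Phi_yK_y+(1-\Phi_{y+1})K_{y+1},$$
where the last term vanishes for $y=J$. Swapping adjacent positions shows that $K_{y+1}/K_y\in[q,1/q]$ for $y<J$. So $K_y=e^{O(\theta)}\Delta_y/(1-\Delta_y)$.

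Differentiation gives
$$\varphi(u):=\frac{d\Phi_u}{du}=\frac{\theta(1-q^n)}{\big[(1-q^r)e^{\theta(r-u)/2}+(1-q^{n-r})e^{\theta(u-r)/2}\big]^2}.\tag{2}$$
The bracket is at least $(1-q^n)e^{\theta|r-u|/2}$. Hence $\varphi(u)\le(\theta+1/n)e^{-\theta|r-u|}$. Also $|(\log\varphi)'|\le\theta$. Finally, $\Delta_y$ is the integral of $\varphi$ over $[y,y+1]$, and $g_r(y)$ is its integral over a subinterval of $[y-1,y+1]$ of length $1+1/J$. Both claims follow. ∎

We record two consequences. First, the relative error bound survives the merging of unlisted positions. So the $\chi^2$ divergence of the law of $D_r$ from $P^*_r$ is at most $(1+C\theta^2)^I-1\le C/L^2$. For $0\le f\le1$, Cauchy–Schwarz gives
$$|Ef(D_r)-E_r^*f|\le \frac CL\,(E_r^*f)^{1/2},\qquad\text{and so}\qquad Ef(D_r)\le C(E_r^*f)^{1/2}.\tag{3}$$

Second, by (1) the indicators $1\{r\in S_y\}$ are independent Bernoulli variables conditioned on their sum. Such variables are negatively associated (Joag-Dev and Proschan, 1983). In particular, their covariances are nonpositive, and the moment generating function of any partial sum is at most its value under independence. The tail bound in Proposition 1 gives
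$$\sum_r \operatorname{Var}1\{r\in S_y\}\le C/\theta.\tag{4}$$

#### 3.2.2 Dependence Between Objects

**Proposition 2.** *Let $\rho=C\theta^{1/4}$. For distinct $r,r',s$ and all functions $f,h$,*
$$|\operatorname{Cov}(f(D_r,D_{r'}),h(D_s))|\le\rho\,\operatorname{sd}(f(D_r,D_{r'}))\operatorname{sd}(h(D_s)).$$

**Proof.** Consider one complete ranking, and condition on the positions of $r$ and $r'$. Deleting these objects leaves a ranking $\pi$ of $J-2$ objects. Suppose that $a$ of the remaining objects are truly better than $r$ and $b$ of them are placed ahead of it. Then $a+b-2Z$ of them are discordant with $r$, where $Z$ counts how many of the best $a$ occupy the first $b$ places of $\pi$. Define $Z'$ likewise for $r'$.

The conditional law of $\pi$ is thus the Mallows law reweighted by $e^{2\theta\bar Z}$, where $\bar Z$ is $Z+Z'$ minus its Mallows mean. Under the Mallows law, $Ee^{2\theta\bar Z}\ge1$. Cauchy–Schwarz, negative association and (4) give $Ee^{4\theta\bar Z}\le e^{C\theta}$. So the reweighting changes the law by at most $C\sqrt\theta$ in total variation.

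The position of $s$ is obtained from its position in $\pi$ by an increasing map that moves points by at most two. Under the Mallows law this map changes the distribution by $O(\theta)$, because atoms are $O(\theta)$ and neighboring atoms have ratio at most $e^\theta$. Hence all conditional laws of the position of $s$ are within $C\sqrt\theta$ of one another.

Squared maximal correlation is at most the largest total variation distance between conditional laws (see Polyanskiy and Wu, 2017). This proves the bound for one judge. For independent pairs $(U_i,V_i)$, the maximal correlation of $(U_i)_i$ with $(V_i)_i$ is the largest of the individual ones (Witsenhausen, 1975). This extends the bound to all judges and the scores. ∎

#### 3.2.3 Sufficiency of an Object's Own Record

The lists also reveal which competitors each object beat. The oracle uses this information, together with the competitors' scores and the fact that each rank occurs once. None of it helps to leading order.

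**Theorem 3.** *Under (A), as $L\to\infty$,*
$$E\sum_{j=1}^J|\nu_j(k)-Q_j(k)|=o(L).$$

The proof is in Appendix A.

## 4 Estimation

The function $\nu$ depends on $\theta$ and on the whole profile. We now estimate what it needs.

### 4.1 Preliminaries

**The consensus parameter.** Let $y=\lceil R/2\rceil$ and $u=yn/J$. Form $\lfloor I/2\rfloor$ disjoint pairs of judges. In each pair, count the objects that the first judge puts in the top $y$ and the second does not. Let $V$ be the average count, and put
$$v(\theta)=\frac1{\Lambda'(u)}=\frac{2}{\theta\,[\coth(\theta u/2)+\coth(\theta(n-u)/2)]}.$$
Let $\hat\theta\in[c/R,1]$ minimize $|v(\hat\theta)-V|$. A hat on a function of $\theta$, such as $\hat L$ or $\hat w$, means evaluation at $\hat\theta$.

**Proposition 4.** *We have $\sqrt I(\hat\theta/\theta-1)\to0$ in probability, and $E(\hat L/L)^2\le C$.*

**Proof.** Inverting $\Lambda$ gives
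$$(\Lambda^{-1})'(z)=\{G(z)-G(z-\theta n)\}/\theta.\tag{5}$$
Let $F_r=P(r\in S_y)$. By Proposition 1 and (5),
$$EV=\sum_rF_r(1-F_r)=(1+O(\theta))\Big\{\int_0^nG'(z_y-\theta t)\,dt+O(1)\Big\}=v(\theta)+O(1).$$
Condition on one list of a pair and use negative correlation twice. The count for that pair has variance at most $2\sum_rF_r(1-F_r)$, so $\operatorname{Var}V\le C/(I\theta)$.

On $[c/R,1]$, both $\theta u$ and $\theta(n-u)$ are at least $c/3$. There $v(\theta)\asymp1/\theta$ and $-d\log v/d\log\theta\in[1/C,1]$. Since $|v(\hat\theta)-v(\theta)|\le2|V-v(\theta)|$,
$$E\{v(\hat\theta)/v(\theta)-1\}^2\le C(\theta^2+\theta/I)=o(1/I).$$
Both claims follow. ∎

**A preliminary ranking.** Let $\zeta=\log(1-e^{-c})-1/c$ and $i_0=\lceil G(\zeta)I\rceil$. Let $T_j$ be the $i_0$th smallest entry of $\mathbf Y_j$, and let $\tilde r_j$ be the rank of $T_j$ among the objects. With $t_y=(z_y-\zeta)/\theta$,
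$$P_r^*(T\le y)=\Psi_I\big((t_y-r)/L\big),\qquad y\le R.\tag{6}$$
Here $\Psi_I$ is the distribution function of $\sqrt I(Z_{(i_0)}-\zeta)$, where $Z_{(i_0)}$ is an order statistic of $I$ independent standard logistic variables.

The density $f_I$ of $\Psi_I$ is log-concave, and $\Psi_I$ converges to a normal law as $I\to\infty$. For log-concave densities, weak convergence to a normal law implies uniform convergence with any exponential weight (Cule and Samworth, 2010, Proposition 2). Hence $f_I(s)\le Ce^{-|s|/C}$ for all $I$.

We also need the following spacing property:
$$\text{each }t\in[-1/\theta,J]\text{ is within }C\text{ of some }t_y\text{ with }y\le R.\tag{7}$$
Indeed, (A) gives $z_R\ge\log(e^{\theta R}-1)\ge\theta J+\zeta$, so $t_R\ge J$. Moreover, (5) is at least $1/(C\theta)$ on $[\zeta-2,\theta n]$, and the points $yn/J$ are at most two apart.

**Proposition 5.** *For $k<k'$, each of the following is at most $CLe^{-(k'-k)/(CL)}$:*

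*(a) $E\,\#\{r\le k:\tilde r_r>k'\}+E\,\#\{r>k':\tilde r_r\le k\}$;*

*(b) $\sum_{r\le k,\;s>k'}E\{\nu(s\mid D_r)+\nu(r\mid D_s)\}$, under either the true or the starred laws.*

**Proof.** By (7), choose $y$ with $t_y$ within $C$ of $(k+k')/2$. Let
$$\mathcal E=\#\{r\le k:T_r>y\}+\#\{r>k':T_r\le y\}.$$
By (6) and (3), the mean of $\mathcal E$ obeys the stated bound under both laws.

The number of objects with $T\le y$ and $\tilde r>k'$ is $(\#\{T\le y\}-k')_+$, which is at most $\#\{r>k':T_r\le y\}$. So the first count in (a) is at most $\mathcal E$. The second is symmetric.

For (b), let $m_1=\sum_{r\le k}P_r^*$ and $m_2=\sum_{s>k'}P_s^*$. The starred sum is
$$2\sum_d m_1m_2/m\le2\sum_d\min(m_1,m_2)\le2E^*\mathcal E.$$
For the true law, split the ranks $r\le k$ into consecutive blocks of length $\lceil L\rceil$. The starred bound for the $i$th block from $k$ has an extra factor $Ce^{-i/C}$. Apply (3) and Cauchy–Schwarz in each block, and sum. Treat $s>k'$ in the same way. ∎

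### 4.2 A Polynomial-Time Algorithm

For an interval $A$ of total scores, let $b_r(A)=\sum_{x\in A}b_r(x)$. We estimate these probabilities by deconvolving the positions of the objects whose scores lie in $A$.

**Definition 6 (Algorithm).** Fix a cutoff $k<J$ and a tuning constant $H\ge3$. Put $\Gamma=e^{40H^2}$, $\eta=1/(H\Gamma)$, and
$$\hat W=\{r:|r-k|\le3H\hat L\},\qquad \mathcal Y=\{y\le R:|\hat t_y-k|\le H\hat L\}.$$

1. *Deconvolve.* For a score interval $A$, let $\hat b(A)\in[0,1]^J$ minimize
$$\max_{y<y'\text{ in }\mathcal Y}\Big|\#\{j:X_j\in A,\ y<T_j\le y'\}-\sum_r\hat b_r(A)\Big\{\Psi_I\Big(\frac{\hat t_{y'}-r}{\hat L}\Big)-\Psi_I\Big(\frac{\hat t_y-r}{\hat L}\Big)\Big\}\Big|.$$
2. *Bin the scores.* For $l=1,2,\dots$, let $x_l$ be the least $x$, if there is one, with $\sum_{r\in\hat W}\hat b_r([0,x])\ge l\eta\hat L$. The bins are the singletons $\{x_l\}$ and the maximal intervals containing no $x_l$. Let $A_j$ be the bin containing $X_j$.
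3. *Report.* If $|\tilde r_j-k|>H\hat L$, set $\hat Q_j(k)=1\{\tilde r_j\le k\}$. Otherwise, with $0/0=0$, set
$$\hat Q_j(k)=\frac{\sum_{r\in\hat W,\,r\le k}\hat b_r(A_j)\,\hat w_r(\mathbf Y_j)}{\sum_{r\in\hat W}\hat b_r(A_j)\,\hat w_r(\mathbf Y_j)}.\tag{8}$$

We also set $\hat Q_j(J)=1$. The algorithm is equivariant. Its main cost for each $k$ is $O(IM)$ linear programs, each with $J+1$ variables and $O(J^2)$ constraints.

**Theorem 7.** *For every $c\in(0,1)$ and $\varepsilon>0$ there are $H$ and $L_0$ with the following property. For all $I,J,M,R,\theta$ satisfying (A) and $L\ge L_0$, all $p\in[0,1]^J$ and all $k$,*
$$E\sum_{j=1}^J|\hat Q_j(k)-Q_j(k)|\le\varepsilon L.$$

Appendix B proves this with $H$ of order $1/\varepsilon$.

## 5 Consequences for Grant Panel Review

The *excess risk* of a rule is its risk at the given $(p,\theta)$ minus the least risk of any equivariant rule there.

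**Corollary 8.** *In the setting of Theorem 7, for $L_0$ large enough, the following hold.*

*(a) Funding. Fund the $k$ objects with the largest $\hat Q_j(k)$. If the loss is the number of funded objects outside the true top $k$, the excess risk is at most $2\varepsilon L$.*

*(b) Ranking. For either of the losses $\sum_j|\hat r_j-r_j|$ and $(2J)^{-1}\sum_j(\hat r_j-r_j)^2$, a ranking with excess risk at most $2\varepsilon LJ$ can be computed in polynomial time.*

*(c) Rank intervals. For each $j$, sort $\hat Q_j(1),\dots,\hat Q_j(J)$ to form a distribution function. Extend the interval between its $\alpha/2$ and $1-\alpha/2$ quantiles by $\lceil\sqrt\varepsilon\hat L\rceil$ places at each end. The expected fraction of objects whose interval contains their true rank is at least $1-\alpha-3\sqrt\varepsilon$.*

**Proof.** By equivariance we may work under the uniform prior. Each loss is affine in the indicators $1\{r_j\le k\}$, with coefficients bounded by one. One cutoff is involved in (a), and fewer than $J$ in (b). Replace the indicators by $\hat Q_j(k)$ and minimize. This gives the rule in (a), and an assignment problem in (b). For every action, the substitution changes the posterior expected loss by at most $\sum|\hat Q_j(k)-Q_j(k)|$, summed over objects and the relevant cutoffs. Theorem 7 now gives (a) and (b).

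For (c), sorting does not increase $\Delta_j=\sum_k|\hat Q_j(k)-Q_j(k)|$, because $Q_j$ is nondecreasing. For the same reason, an interval extended by $a$ places has posterior miss probability at most $\alpha+\Delta_j/a$. Finally, $E\sum_j\Delta_j\le\varepsilon LJ$ and $P(\hat L<L/2)\to0$. ∎

The conversion also gives the optimal risk explicitly. Suppose the number funded is free and both kinds of error are counted. The least equivariant risk is $E\sum_j\min\{Q_j(k),1-Q_j(k)\}$. By Theorem 3, (3) and Proposition 5(b), this equals $\mathcal M_k+o(L)$, where
$$\mathcal M_k=\sum_{x,\mathbf y}\min\Big\{\sum_{r\le k}b_r(x)w_r(\mathbf y),\ \sum_{r>k}b_r(x)w_r(\mathbf y)\Big\}.$$

This risk has order $L$ whenever the scores leave the decision open. Suppose, for some $\gamma\in(0,1)$, that $\gamma L\le k\le J-\gamma L$ and that $\sum_x\sqrt{b_r(x)b_s(x)}\ge\gamma$ for all $r,s$ within $\gamma L$ of $k$. The Fisher information of $w_t$ is at most $L^{-2}$ (see (9) below), so $w_r$ and $w_s$ have Hellinger affinity at least $1/2$. Pairing ranks across the cutoff gives $\mathcal M_k\ge\lfloor\gamma L\rfloor\gamma^2/8$. A rule that funds exactly $k$ objects makes equally many errors of each kind. Thus, in such instances, rule (a) is within a factor $1+O_\gamma(\varepsilon)$ of the best possible.

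## 6 Limits of Maximum Likelihood and of Adaptation

One might hope that the exact MLE enjoys the same optimality. It does not, because it rearranges the order to fit noise in the scores.

**Proposition 9.** *Fix $I\ge2$, $M$ and $\beta>0$, and let $R=J$ and $\theta=\beta/J$. There is $\gamma>0$ such that, for all large $J$ and all $p\in[\frac12-\gamma,\frac12+\gamma]^J$, the Mallows-Binomial maximum likelihood ranking has excess risk at least $\gamma J^3$ under the loss $\sum_j(\hat r_j-r_j)^2$.*

The proof is in Appendix C. The loss never exceeds $J^3$, so this gap is a constant factor. In the same setting, Corollary 8(b) gives excess risk $O(\varepsilon)J^3$.

The requirement that $L$ be large cannot be removed from Theorem 7.

**Proposition 10.** *For any $I,M,R,\theta$, any $J\ge2$ and any procedure $\tilde Q$, even one that knows $\theta$, some instance has*
$$E\sum_j|\tilde Q_j(1)-Q_j(1)|\ge e^{-1/(4L^2)}/24.$$

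**Proof.** Work under the uniform prior. In profile 1 all qualities equal $p_0$, where $(1-p_0)^N=1/2$. Profile 2 differs only in having $p_{(1)}=0$. Then $P_2$ is $P_1$ conditioned on the best object having total score zero, so $P_2\le2P_1$.

The first oracle ignores the scores, while the second rules out every object with $X_j>0$. Hence $E_2\sum_j|Q^{(1)}_j(1)-Q^{(2)}_j(1)|$ is at least half the error probability of guessing the best object by a draw from $Q^{(1)}$. That error is at least the Bayes error of a test between two orders that differ by swapping the top two objects. Their Hellinger affinity is at least $1/\cosh(\theta/2)$ per judge, so the error is at least $\frac14e^{-I\theta^2/4}$. By the triangle inequality, twice the risk under profile 1 plus the risk under profile 2 is at least $\frac18e^{-I\theta^2/4}$. ∎

## 7 Discussion

The Mallows-Binomial model was designed to avoid the losses caused by data conversion. When ranks are uncertain by many places, the model itself singles out a conversion that loses nothing to leading order. After that conversion, optimal funding decisions, rankings and uncertainty statements need no search over orders.

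Several limitations remain. The threshold $L_0$ comes from a compactness argument, and the tuning constants were chosen for the proof. We make no finite-sample or empirical claim. In particular, the 18-proposal panel of Pearce and Erosheva (2022a) has a fitted $L$ below one, so our results concern larger competitions. Coverage in Corollary 8(c) is an average over objects. Condition (A) excludes lists with $\theta(J-R)\to\infty$, where unlisted objects need a separate analysis. Natural next questions are the best rate in Theorem 7 and the treatment of judges of unequal reliability.

## Appendix A. Proof of Theorem 3

Fix $H\ge3$. Let $W=\{r:|r-k|\le3HL\}$ and $\Gamma=e^{40H^2}$. In Appendices A and B, the terms $O(\cdot)$ and $o(\cdot)$ may depend on $H$, but $C$ does not.

### Two Tools

**Uniform counts.** Suppose a random multiset in $\mathbb Z$ or $\mathbb Z^2$ has mean size $O(L)$, and its counts in rectangles have variance $o(L^2)$ uniformly. Then the largest deviation of a rectangle count from its mean is $o_P(L)$. Indeed, for each $\gamma>0$, quantiles of the mean marginals give a grid of bounded size such that every quadrant lies between two grid quadrants whose means differ by at most $\gamma L$. Chebyshev's inequality on the grid gives the claim.

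**Regular position vectors.** Since $G'=G(1-G)$, we have $\partial_t\log g_t(y)=\theta\sigma_t(y)$, where
$$\sigma_t(y)=G(z_y-\theta t)+G(z_{y-1}-\theta t)-1=\sum_{y'}g_t(y')\operatorname{sgn}(y-y').\tag{9}$$
In particular, $|\sigma_t|\le1$ and $|\partial_t\sigma_t|\le\theta/2$.

Call $\mathbf y$ *regular* if $|\partial_t\log w_t(\mathbf y)|\le5H/L$ whenever $|t-k|\le4HL$. Then $w_t(\mathbf y)$ varies by a factor of at most $\Gamma$ over that range. For $r\in W$, under $P_r^*$ the derivative at $t=r$ has mean zero and variance at most $L^{-2}$. It changes by at most $3.5H/L$ over the range. Therefore
$$P_r^*(\mathbf y\text{ is not regular})\le H^{-2}.\tag{10}$$

### Exchanging Two Records

**Lemma 11.** *For $r<s$ in $W$, let $\mathbf Y^{rs}$ be the lists with the positions of $r$ and $s$ exchanged. Uniformly in $r,s$,*
$$\Xi:=\log\frac{P(\mathbf Y^{rs})}{P(\mathbf Y)}-\log\frac{w_r(\mathbf Y_s)w_s(\mathbf Y_r)}{w_r(\mathbf Y_r)w_s(\mathbf Y_s)}\to0\quad\text{in mean square.}$$

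**Proof.** The variable $\Xi$ is a sum of $I$ independent copies of its one-judge version $\xi$. For one judge, the exchange increases $d_K$ by
$$\Delta=\operatorname{sgn}(Y_s-Y_r)+\sum_{r<t<s}\{\operatorname{sgn}(Y_s-Y_t)-\operatorname{sgn}(Y_r-Y_t)\}.$$
By (9), $\xi=\theta\{U(Y_r)-U(Y_s)-\operatorname{sgn}(Y_s-Y_r)\}$, where
$$U(y)=\sum_{r<t<s}\operatorname{sgn}(y-Y_t)-\int_r^s\sigma_t(y)\,dt.$$
Proposition 1 and (9) give $EU(y)=O(1)$ for each fixed $y$, uniformly. The counts $\#\{r<t<s:Y_t\le y\}$ have variance $O(L)$ by negative correlation. By the uniform count bound, $\max_y|U(y)|=o_P(L)$. This maximum is also at most $12HL$, so $E\xi^2=o(\theta^2L^2)=o(1/I)$.

The exchange reverses the sign of $\xi$, which gives $2E\xi=E\{\xi(1-e^{-\theta\Delta})\}$. Since $|\theta\Delta|\le12H/\sqrt I$, we obtain $E\xi=o(1/I)$. So the mean and variance of $\Xi$ both tend to zero. ∎

### The Main Argument

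Let $\delta_j=\operatorname{sgn}(Q_j(k)-\nu_j(k))$, an equivariant function of the data. Under the uniform prior, the quantity to be bounded equals $E\sum_j\delta_j\{1\{r_j\le k\}-\nu_j(k)\}$. By equivariance we may evaluate this with the objects labeled by true rank. It becomes
$$S=\sum_{r\le k<s}E\{\delta_r\,\nu(s\mid D_r)-\delta_s\,\nu(r\mid D_s)\}.$$
By Proposition 5(b), restricting to $r,s\in W$ changes $S$ by at most $CLe^{-H/C}$.

*Step 1: truncation.* Put $B=H^3\Gamma$, and define
$$\chi(d)=1\Big\{\max_{t\in W}\nu(t\mid d)\le B/L\Big\},\qquad a_s(d)=\nu(s\mid d)\chi(d).$$
Call $(r,d)$ *good* if $\mathbf y$ is regular and $b_r(x)\ge H^{-2}\bar b(x)$, where $\bar b(x)$ is the Binomial likelihood maximized over all success probabilities. The Chernoff bound gives $P\{\bar b(X_r)/b_r(X_r)>H^2\}\le2H^{-2}$. With (10), the pair $(r,d)$ fails to be good with $P_r^*$-probability at most $3H^{-2}$.

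Suppose that $(r,d)$ and $(s,d)$ are good and $s-r\ge L/H$. The Binomial likelihood is unimodal in the success probability, so $b_t(x)\ge H^{-2}\bar b(x)$ for all $t\in[r,s]$. Hence
$$m(d)\ge\frac{L}{H^3\Gamma}\max_{t\in W}P_t^*(d),$$
and $\chi(d)=1$. Summing over $r\le k<s$ in $W$, we conclude that
$$\sum_{r,s}\sum_d m(d)\nu(r\mid d)\nu(s\mid d)\{1-\chi(d)\}\le\frac LH+\frac{3|W|}{H^2}\le \frac{CL}H.$$
By (3), replacing $\nu$ with $a$ in $S$ costs at most $CL/H+O(1)$.

The quantity
$$\kappa_{rs}=\sum_dm(d)\nu(r\mid d)\nu(s\mid d)\chi(d)$$
is symmetric. By (3), both $Ea_s(D_r)$ and $Ea_r(D_s)$ equal $\kappa_{rs}+O(L^{-2})$. Dropping the pairs with $\kappa_{rs}<1/(H^3L)$ costs another $CL/H+O(1)$. Let $\mathcal P$ be the set of remaining pairs.

*Step 2: symmetrization.* For $(r,s)\in\mathcal P$, the variable $a_r(D_s)/\kappa_{rs}$ is at most $BH^3$ and has mean $1+O(1/L)$. Fix $r$, and let $h_s(D_s)$ be the centered version of this variable. Expand the square of $\sum_sa_s(D_r)h_s(D_s)$, where $s$ runs over the partners of $r$ in $\mathcal P$. Each diagonal term is $O(L^{-2})$. Each cross term has expectation
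$$\operatorname{Cov}\big(a_s(D_r)a_{s'}(D_r)h_{s'}(D_{s'}),\ h_s(D_s)\big)=O(\rho L^{-2})$$
by Proposition 2. The second moment is therefore $O(L^{-1}+\rho)=o(1)$. Multiplying by $\delta_r$ and summing over $r$ gives
$$\sum_{\mathcal P}E\{\delta_ra_s(D_r)\}=\sum_{\mathcal P}\kappa_{rs}^{-1}E\{\delta_ra_s(D_r)a_r(D_s)\}+o(L).$$
The same holds with $r$ and $s$ interchanged. Thus
$$S\le\sum_{\mathcal P}\kappa_{rs}^{-1}E\{(\delta_r-\delta_s)a_s(D_r)a_r(D_s)\}+CL/H+o(L).\tag{11}$$

*Step 3: exchange.* For a data set $\omega$, let $\mu(\omega)=P(\omega)a_s(d_r)a_r(d_s)$. Let $\omega^{rs}$ be $\omega$ with the two records exchanged. The score factors of $r$ and $s$ in $\mu$ form the symmetric product $b_r(x_r)b_s(x_s)b_s(x_r)b_r(x_s)$. The factors $m$ and $\chi$ are also symmetric. Hence $\mu(\omega^{rs})=e^{\Xi}\mu(\omega)$.

Equivariance gives $\delta_s(\omega^{rs})=\delta_r(\omega)$. Each expectation in (11) is therefore at most
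$$\sum_\omega|\mu(\omega)-\mu(\omega^{rs})|=2\sum_\omega\mu(\omega)(1-e^{\Xi})_+\le2(B/L)^2E|\Xi|=o(L^{-2}),$$
by Lemma 11. There are $O(L^2)$ pairs and $\kappa_{rs}^{-1}=O(L)$. So $\limsup S/L\le C/H$. Letting $H\to\infty$ completes the proof. ∎

## Appendix B. Proof of Theorem 7

By Theorem 3, it suffices to show that
$$\limsup L^{-1}E\sum_j|\hat Q_j(k)-\nu_j(k)|\le C/H.$$

### The Effect of Estimating $\theta$

For $u=yn/J\in(0,n)$ and $t\in[0,n]$,
$$z_y-\theta t=\theta(u-t)+\log(1-e^{-\theta u})-\log(1-e^{-\theta(n-u)}).$$
If $\theta(u-t)\ge1$, then $\theta u\ge1$, and the right side is at least $\theta(u-t)-1$. The opposite case is symmetric, so $\theta|u-t|\le|z_y-\theta t|+1$. Applying $\theta\partial_\theta$ to either logarithm gives a number in $(0,1)$. Consequently
$$|\theta\,\partial_\theta(z_y-\theta t)|\le|z_y-\theta t|+2.$$
Together with Proposition 4 and Gronwall's inequality, this gives
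$$(\hat t_y-k)/\hat L-(t_y-k)/L=o_P(1),\tag{12}$$
uniformly over the $y$ for which either term is bounded.

Since $G'(z)(|z|+2)$ is bounded, we also have $|\partial_\theta(\theta\sigma_t(y))|\le C$. Hence, uniformly in $\mathbf y$ and $t\in[0,n]$,
$$|\partial_t\log\hat w_t(\mathbf y)-\partial_t\log w_t(\mathbf y)|\le CI|\hat\theta-\theta|=o_P(1/L).\tag{13}$$

### Deconvolution

**Lemma 12.** *Uniformly over score intervals $A$ and intervals $\mathcal I$ of ranks within $4HL$ of $k$,*
$$\sum_{r\in\mathcal I}\{\hat b_r(A)-b_r(A)\}=o_P(L).$$

**Proof.** Let $y_0$ and $y_1$ be the least and greatest $y\le R$ with $|t_y-k|\le2HL$. By (12), with probability tending to one, $\mathcal Y$ lies in $[y_0,y_1]$ and contains every $y$ with $|t_y-k|\le2L$.

By (6) and (3), the event $y_0<T_r\le y_1$ has probability $O(e^{-|r-k|/(CL)})$ under both laws. Consider the points $(X_r,T_r)$ for which it occurs. Proposition 2 bounds the variance of their count in any rectangle by $O(L+\rho L^2)$. By (3), the mean of that count differs from its starred value by $O(1)$. Replacing $\theta$ by $\hat\theta$ in (6) changes the probabilities by $o_P(L)$, summed in absolute value over $r$. This follows from (12), $\hat L/L\to1$ and the exponential bound on $f_I$.

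The uniform count bound now shows that the true vector $b(A)$ has objective value $o_P(L)$ in step 1 of the algorithm, uniformly in $A$. The same is then true of the minimizer.

Define $h(s)=\hat b_r(A)-b_r(A)$ for $s\in[(r-k)/L,(r+1-k)/L)$, and $h=0$ elsewhere. Subtract the two fits and replace sums by integrals. This costs $O(1)$, since the weights have bounded total variation. By (7), the points $(t_y-k)/L$ are $O(1/L)$-dense in $[-1,0]$. Since $|h*f_I|\le1$, we obtain, uniformly in $A$,
$$\sup_{-1\le u<u'\le0}\Big|\int_u^{u'}h*f_I\Big|=o_P(1).\tag{14}$$

It remains to prove a deterministic statement: for any sequences of integers $I$ and functions $|h|\le1$ along which the left side of (14) tends to zero, the integrals of $h$ over subintervals of a fixed compact interval tend to zero uniformly.

Pass to a subsequence along which $h\to h_\infty$ weak-\* in $L^\infty$, and $I$ is constant or tends to infinity. Then $f_I\to f$ in $L^1$. The limit $f$ is a normal density or an affine rescaling of the density proportional to $e^{i_0z}/(1+e^z)^{I+1}$. In both cases $f$ is analytic on a strip, with an integrable envelope. So $h_\infty*f$ is real analytic. It vanishes on $[-1,0]$, and hence everywhere.

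The characteristic function of $f$ has no zeros. In the second case it is, up to rescaling and a nonzero factor, the beta function $\mathrm B(i_0+\mathrm i\tau,\,I+1-i_0-\mathrm i\tau)$. By Wiener's (1932) theorem, the translates of an integrable function with zero-free Fourier transform span a dense subspace of $L^1$. So $h_\infty=0$. Finally, the primitives of $h$ are 1-Lipschitz, so their pointwise convergence is uniform on compact intervals. ∎

### Completing the Proof

*Step 1: a poor estimate of $L$.* The total error is always at most
$$2H\hat L+1+\sum_r|1\{\tilde r_r\le k\}-1\{r\le k\}|+\sum_r|1\{r\le k\}-\nu_r(k)|.$$
For any $H'$, Proposition 5 bounds each sum by $2H'L+1$ plus a variable of mean at most $CLe^{-H'/C}$. With Proposition 4, this shows that the error divided by $L$ is uniformly integrable. Events of vanishing probability thus contribute $o(L)$, and we may assume $|\hat L/L-1|\le1/4$.

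*Step 2: distant objects.* Call an object *undecided* if the algorithm applies (8) to it. By Proposition 5, each of the following has mean at most $CLe^{-H/C}$:

- the number of decided objects with $|r-k|\le HL/2$;
- the total error of decided objects with $|r-k|>HL/2$;
- the number of undecided objects with $|r-k|>2HL$;
- the sum of $\nu(W^c\mid D_r)$ over $|r-k|\le2HL$.

By (10) and (3), the mean number of objects in $W$ with irregular $\mathbf Y_r$ is at most $CL/H+O(1)$. It therefore remains to compare (8) with $\nu^W(\{X_r\},\mathbf Y_r)$ for objects $r\in W$ with regular $\mathbf Y_r$, where
$$\nu^W(A,\mathbf y)=\frac{\sum_{s\in W,\,s\le k}b_s(A)w_s(\mathbf y)}{\sum_{s\in W}b_s(A)w_s(\mathbf y)}.$$

*Step 3: the cost of binning.* Let $b_W=\sum_{s\in W}b_s$. The number of bins is $O(1)$, and $\hat W$ differs from $W$ in $o_P(L)$ ranks. By Lemma 12 and the definition of the $x_l$, with probability tending to one every bin that is not a singleton has $b_W(A)\le2\eta L$.

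The Binomial family has monotone likelihood ratio, so $\nu^W(\{x\},\mathbf y)$ is nonincreasing in $x$ on the support of $b_W$. Also, $\nu^W(A,\mathbf y)$ is a weighted average of its values on $A$. Let $\operatorname{osc}(x,\mathbf y)$ be its largest oscillation over an interval that contains $x$ and has $b_W$-mass at most $2\eta L$, or zero if there is no such interval.

The decrements of this function sum to at most one. Each decrement enters $\operatorname{osc}(x,\mathbf y)$ only for a set of $x$ of mass at most $4\eta L$. Hence $\sum_xb_W(x)\operatorname{osc}(x,\mathbf y)\le4\eta L$. For regular $\mathbf y$ we have $w_r(\mathbf y)\le\Gamma w_k(\mathbf y)$, so
$$\sum_{r\in W}E_r^*[\operatorname{osc}\cdot1\{\mathbf y\text{ regular}\}]\le4\Gamma\eta L=4L/H.$$
By (3), replacing $\{X_r\}$ with the bin $A_r$ costs at most $4L/H+o(L)$ in expectation.

*Step 4: the cost of estimation.* For regular $\mathbf y$ and $|s-k|\le4HL$, the function $s\mapsto w_s(\mathbf y)/w_k(\mathbf y)$ lies in $[1/\Gamma,\Gamma]$ and has total variation $O(1)$. By (13), its estimated version differs from it by $o_P(1)$ uniformly.

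Divide the numerator and denominator of (8) by $\hat w_k(\mathbf y)$, and those of $\nu^W(A,\mathbf y)$ by $w_k(\mathbf y)$. Lemma 12 and summation by parts show that the corresponding terms differ by $o_P(L)$, uniformly in $A$ and regular $\mathbf y$. The denominator of $\nu^W$ is then at least $b_W(A)/\Gamma$. So for any fixed $\gamma>0$, the two ratios differ by $o_P(1)$ on all bins with $b_W(A)\ge\gamma L$.

The remaining $O(1)$ bins contain at most $O(\gamma L)+o_P(L)$ objects of $W$, by the uniform count bound for the independent scores. Since $\gamma$ is arbitrary, the total error in this step is $o_P(L)$. It is also at most $|W|$, so its mean is $o(L)$.

Adding the four steps gives $CL/H+o(L)$. ∎

## Appendix C. Proof of Proposition 9

Here constants may depend on $I,M,\beta$. Suppose the claim fails. Then along some sequence with $J\to\infty$ and $\max_j|p_j-\frac12|\to0$, the maximum likelihood ranking $\hat r$ has excess risk $o(J^3)$. We first identify $\hat r$ approximately, and then increase its likelihood.

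Work under the uniform prior. The posterior expected loss of $\hat r$ is a constant minus $2\sum_j\hat r_j\bar r_j$, where $\bar r_j$ is the oracle's posterior mean. The ratios $b_r(x)/b_s(x)$ tend to one uniformly. By (2), $Jg_r(y)$ is uniformly approximated by a positive continuous function of $(r/J,y/J)$. That function has strictly monotone likelihood ratio, because $\partial_r\partial_u\log\varphi=2\theta\varphi$. Summing Theorem 3 over $k$ therefore gives
$$E\sum_j|\bar r_j/J-\mu_j|=o(J),\qquad\mu_j=\mu(\mathbf Y_j/J),$$
where $\mu$ is a fixed continuous function on $[0,1]^I$ that is strictly increasing in each coordinate.

Let $r^0$ rank the objects by $\mu_j$. The assumed excess risk implies $E\sum_j(r_j^0-\hat r_j)\mu_j=o(J^2)$. This sum equals the sum of $|\mu_j-\mu_{j'}|$ over the pairs on which $r^0$ and $\hat r$ disagree. By Proposition 2, the bound $K(r,y)\le C/J$ and strict monotonicity, the expected fraction of pairs with $|\mu_j-\mu_{j'}|\le x$ vanishes as $J\to\infty$ and then $x\to0$. So the two rankings disagree on $o_P(J^2)$ pairs.

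If each of two top-$k$ sets has $v$ objects outside the other, the rankings disagree on at least $v^2$ pairs. Hence the top-$k$ sets of $\hat r$ and $r^0$ differ in $o_P(J)$ objects, uniformly in $k$.

The ranking $r^0$ does not use the scores. By the law of large numbers, along $r^0$, and hence along $\hat r$, the partial sums of $X_j/N-\frac12$ and of $1\{X_j=0\}-2^{-N}$ are uniformly $o_P(J)$. The fitted qualities are the slopes of the greatest convex minorant of the partial sums of $X_j/N$ (Robertson et al., 1988). They therefore satisfy $J^{-1}\sum_j|\hat p_j-\frac12|\to0$ in probability. Omitting binomial coefficients, the fitted log-likelihood of the scores is
$$N\sum_j\{\hat p_j\log\hat p_j+(1-\hat p_j)\log(1-\hat p_j)\}=-NJ\log2+o_P(J).$$

Next we bound the fitted consensus parameter. By the mean and variance bounds in the proof of Proposition 4, the top halves of the first two lists differ in at least $J/C$ objects, with probability tending to one. By the triangle inequality, the mean Kendall distance from the lists to $\hat r$ is then at least $J^2/C$. A Mallows law with parameter $\theta'$ has mean distance at most $J/\theta'$. The likelihood equation thus forces the fitted parameter to be at most $C/J$.

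Now fix a small $a>0$. Among the first $aJ$ objects of $\hat r$, move those with $X_j=0$ to the front. Give them quality $0$, give all other objects quality $1/2$, and keep the fitted consensus parameter. The score log-likelihood rises by $a2^{-N}NJ\log2+o_P(J)$. At most $a^2J^2$ pairs change order, so the ranking log-likelihood falls by at most $Ca^2J$. For small $a$, the likelihood increases with probability tending to one. This contradicts the definition of the MLE. ∎
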